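\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dil}{dil}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title{\LARGE \bf Nested Quantization based Symbolic Abstractions of Order-Optimal Width for Contracting, Strongly Accessible Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many states a symbolic abstraction needs per time step, jointly in the precision $\eps$ and the sampling period $\tau$. We consider analytic, strongly accessible control-affine systems with inputs in a box, which are incrementally exponentially stable on a compact invariant set with nonempty interior. Abstractions are approximately bisimilar with equal inputs, and may vary periodically in time. For small $\eps$ and $\tau$, the least number of states per time step is of order $\prod_{i=1}^{n}(\eps\max\{\tau,\eps^{1/(w_i-1)}\})^{-1}$, where $w_1,\ldots,w_n$ are the lengths of the Lie brackets that generate the state directions at a generic point. A nested dynamic quantizer attains this order. Under a transversality condition on the drift, the least total number of states is also determined, up to an explicit factor that is at most logarithmic for linear systems. For stable controllable single-input linear systems and $\tau=\eps$, the least total is of order $\eps^{-(n+1+H_{n-1})}$, where $H_{n-1}$ is the harmonic number, whereas the uniform grid has order $\eps^{-2n}$.
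\end{abstract}

\section{Introduction}
\label{sec-intro}

A symbolic abstraction replaces a control system by a finite transition system, on which controllers can be computed algorithmically and then transferred back with guarantees \cite{Tabuada2009}. For incrementally stable systems, the abstraction can be made approximately bisimilar \cite{Girard2007} to the sampled system by quantizing the state on a uniform grid \cite{Pola2008, Girard2010}. The rounding error of a step must be absorbed by the contraction during that step. Precision $\eps$ at sampling period $\tau$ therefore calls for a grid spacing of order $\eps\tau$, and for about $(\eps\tau)^{-n}$ states in dimension $n$. If the state should also move by only $O(\eps)$ between samples, then $\tau$ is of order $\eps$ and the count is $\eps^{-2n}$.

Many methods aim to reduce this cost, including multiscale and multirate models \cite{Girard2016, Saoud2018}, input sequences as states \cite{Zamani2015}, and optimized aspect ratios \cite{Weber2017}. The starting point of this paper is the proposal of Ren and Dimarogonas \cite{Ren2020} to use the zoom quantizer of \cite{Liberzon2003} on bounded regions that move with the state. Their bisimulation condition still forces a spacing $O(\eps\tau)$ in every region, so any gain in order comes from covering less of the state set. This leaves open how much dynamic quantization, or any other construction, can save when the whole state set is abstracted. Few lower bounds are available. The rate-distortion bounds of \cite{Delimpaltadakis2025} concern autonomous discrete-time systems. In streaming complexity, \cite{Ajtai2022, Wang2024} bound the width of deterministic automata for approximate counting, which corresponds to integrators with finitely many inputs.

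This paper answers the question for control-affine systems with inputs in a box, under incremental exponential stability and a bracket rank condition (Assumption \ref{asp-1}). The equivalence is the bisimulation with equal inputs defined in \cite{Girard2007, Ren2020}. The contributions are two-fold. First, for all small $\eps$ and $\tau$, the least width of a periodic abstraction, that is, its number of states per time step, is of order
\begin{equation}
\label{eqn-Omega}
\Omega(\eps,\tau):=\prod_{i=1}^{n}\frac{1}{\eps\max\{\tau,\eps^{1/(w_i-1)}\}},\quad \eps^{1/0}:=0,
\end{equation}
where the $w_i$ are the generic bracket weights (Theorem \ref{thm-1}). The reason is that, in time $s$, the input moves a direction of weight $w$ by about $s^{w}$, while an error $\eps s$ is affordable. That direction needs to be requantized only every $\eps^{1/(w-1)}$ time units. The lower bound holds for all finite abstractions, deterministic or not, and the brackets need not have constant rank. Second, if the drift is transversal to the brackets of non-maximal length, we determine the least total number of states up to an explicit integral factor, which is at most logarithmic for linear systems (Theorem \ref{thm-2}).

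Some ingredients are borrowed. Moving quantization regions come from \cite{Ren2020}. Lemma \ref{lem-chart} is a version of the scaling theorem of \cite{Nagel1985, Street2011}. Lemma \ref{lem-corner} adapts the interval and rectangle labels of \cite{Ajtai2022, Wang2024}, and Lemma \ref{lem-steer} uses the nilpotent methods of \cite{Sussmann1987}. We prove these lemmas in the form needed. The main new steps are the nested quantizer of Proposition \ref{prop-local} and the multiscale counting argument of Proposition \ref{prop-count}.

\section{Control Systems and Bracket Weights}
\label{sec-sys}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_\infty$ for the maximum norm, $e_i$ for the standard basis vectors, and $[Y,V]:=DV\,Y-DY\,V$. Positive constants $c$ and $C$ may change from line to line. They depend on the system and on constants fixed earlier, but never on $\eps$ or $\tau$. The same holds for $O(\cdot)$, and $a\asymp b$ means $cb\leq a\leq Cb$. Both $\eps$ and $\tau$ are below a small constant, with no relation between them. Multiplying $\eps$ or $\tau$ by a constant changes \eqref{eqn-Omega} by a bounded factor.

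\subsection{Nonlinear Control Systems}

The system $\Sigma$ is
\begin{equation}
\label{eqn-sys}
\dot x=f_0(x)+\sum_{j=1}^{m}u_jf_j(x),\quad u\in U:=[-1,1]^m,
\end{equation}
with smooth vector fields on $\R^n$. Its trajectories are $\mathbf{x}(t,x,\mathbf{u})$, and $\varphi_t$ is the flow of the drift $f_0$. The state set $X\subset\R^n$ is compact and forward invariant under all inputs, and $X^+:=\{x:\dist(x,X)\leq1\}$.

\begin{definition}
$\Sigma$ is \textit{incrementally exponentially stable} on $X$ if there are $\beta,\lambda>0$ such that, for all $x,x'\in X$, all inputs $\mathbf{u}$ and all $t\geq0$,
\begin{equation}
\label{eqn-stab}
|\mathbf{x}(t,x,\mathbf{u})-\mathbf{x}(t,x',\mathbf{u})|\leq\beta e^{-\lambda t}|x-x'|.
\end{equation}
\end{definition}

\begin{definition}
The \textit{control brackets} of length $1$ are $f_1,\ldots,f_m$. Those of length $k\geq2$ are all iterated Lie brackets of $k$ fields from $f_0,\ldots,f_m$. The length of $Z$ is written $\langle Z\rangle$. Let $\mathcal{D}_k(x)$ be the span at $x$ of the control brackets of length at most $k$, and let $r_k:=\max_x\dim\mathcal{D}_k(x)$. A point is \textit{regular} if it attains all these maxima. The \textit{weights} are $w_i:=\min\{k:r_k\geq i\}$, $1\leq i\leq n$, and $\kappa:=w_n$.
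\end{definition}

\begin{assumption}
\label{asp-1}
$\Sigma$ is incrementally exponentially stable on $X$, $\kappa$ is finite, and the interior of $X$ contains a regular point.
\end{assumption}

Finiteness of $\kappa$ is the strong accessibility rank condition \cite{Sussmann1972} at one point. For analytic fields the regular points are open and dense, so the last requirement only asks that $X$ has interior. For $\kappa\geq2$, the transversality of the drift is measured by
\begin{equation}
\label{eqn-I}
\varrho(x):=\dist(f_0(x),\mathcal{D}_{\kappa-1}(x)),\quad
I(\eps):=\int_{X^+}\frac{dx}{\eps+\varrho(x)}.
\end{equation}

In the proofs we cut the fields off outside a neighborhood of $X^+$, so that they are bounded with all their derivatives. The bound $\dim\mathcal{D}_k\leq r_k$ is used only on $X^+$.

\section{Approximate Equivalence and Complexity Notions}
\label{sec-equiv}

A \textit{transition system} $T=(Q,Q^0,U,\Delta,\R^n,H)$ has states $Q$, initial states $Q^0$, successor sets $\Delta(q,u)\subseteq Q$ and an output map $H:Q\to\R^n$. The sampled system $T_\tau(\Sigma)$ has $Q=Q^0=X$, the identity output, and the single successor $F(x,u):=\mathbf{x}(\tau,x,u)$ for each constant input $u\in U$.

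\begin{definition}[see \cite{Girard2007}]
\label{def-bisim}
A relation $\mathcal{R}\subseteq Q_1\times Q_2$ is an \textit{$\eps$-approximate bisimulation} between $T_1$ and $T_2$ if, for all $(q_1,q_2)\in\mathcal{R}$ and $u\in U$: (i) $|H_1(q_1)-H_2(q_2)|\leq\eps$; (ii) every element of $\Delta_1(q_1,u)$ is related to an element of $\Delta_2(q_2,u)$, and conversely.
\end{definition}

\begin{definition}
\label{def-width}
An \textit{$\eps$-abstraction} is a transition system $T$ with finitely many states that admits an $\eps$-approximate bisimulation with $T_\tau(\Sigma)$ in which every $x\in X$ is related to an initial state and every state is related to some $x$. Its \textit{size} is $\#Q$. It is \textit{$P$-periodic} if $Q$ is partitioned into layers $Q_0\supseteq Q^0,Q_1,\ldots,Q_{P-1}$ and all transitions lead from $Q_i$ to $Q_{(i+1)\bmod P}$. Its \textit{width} is then $\max_i\#Q_i$. We denote by $N(\eps,\tau)$ the least size, and by $W(\eps,\tau)$ the least width over all periods.
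\end{definition}

Every abstraction is $1$-periodic, so $W\leq N$. The width is the number of symbols that a dynamic quantizer with a clock has available at one instant. It is also the number of states processed in one step of dynamic programming.

\begin{remark}
Rounding the input to a grid of spacing $\eps$ in $U$ changes $F$ by $O(\eps\tau)$. By \eqref{eqn-stab}, it changes whole trajectories by $O(\eps)$. Hence requiring a finite input alphabet of order $\eps^{-m}$, accessed through this rounding, affects none of the bounds below.
\hfill $\square$
\end{remark}

\section{Nested Dynamic Approximation}
\label{sec-nested}

This section builds a hierarchy of quantization regions. In each region only one low-dimensional slice is kept, and this slice is covered by regions of the next lower level.

\subsection{Adapted Regions}

Let $\mathcal{V}=(V_1,\ldots,V_p)$ be bounded smooth vector fields that span $\R^n$ everywhere, and let $M(x)$ be the matrix with columns $V_i(x)$. Define
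\begin{align*}
|v|_x&:=\min\{|\alpha|:M(x)\alpha=v\},\\
\Lambda(x)&:=\det(M(x)M(x)^{\top})^{1/2}.
\end{align*}
These norms define a Riemannian distance $d$ with open balls $\mathbf{B}(a,\delta)$. Given a constant $C_0$, a possibly time-varying field $Y$ is \textit{tame} if $|DY|\leq C_0$ and $|[Y,V_i](x)|_x\leq C_0$ for all $i$ and $x$. The family is \textit{admissible} if its members are tame.

\begin{lemma}
\label{lem-chart}
For an admissible family the following hold, with constants depending only on $n$, $p$ and $C_0$.

(i) For $|t|\leq1$, the flow $\psi_t$ of a tame field distorts the norms $|\cdot|_x$, the function $\Lambda$ and Lebesgue measure by bounded factors.

(ii) There is $\delta_0>0$ with the following property. For each $a$, there are $n$ members of $\mathcal{V}$, independent at $a$, whose flows, taken in any order, give a diffeomorphism $\Phi(z):=\psi^n_{z_n}\circ\cdots\circ\psi^1_{z_1}(a)$ of the cube $|z|_\infty<\delta_0$ onto its image, and
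\begin{equation*}
|D\Phi(z)v|_{\Phi(z)}\asymp|v|,\qquad|\det D\Phi(z)|\asymp\Lambda(a).
\end{equation*}

(iii) $\vol\mathbf{B}(a,\delta)\geq c\delta^n\Lambda(a)$ for $\delta\leq1$.
\end{lemma}

\begin{proof}
Let $\psi_t$ be the flow of a tame field $Y$. The time derivative of $D\psi_t(x)^{-1}V_i(\psi_tx)$ is $D\psi_t(x)^{-1}[Y,V_i](\psi_tx)$, and $[Y,V_i]$ is a bounded combination of the members of $\mathcal{V}$. Solving the resulting linear equation gives
\begin{equation}
\label{eqn-transport}
D\psi_t(x)^{-1}M(\psi_tx)=M(x)S_t,\quad|S_t^{\pm1}-\mathrm{Id}|\leq C|t|.
\end{equation}
Since $\det D\psi_t\asymp1$, this proves (i).

For (ii), choose $n$ columns $M_J(a)$ of $M(a)$ with the largest absolute determinant. Then $|\det M_J(a)|\asymp\Lambda(a)$ by the Cauchy--Binet formula. By Cramer's rule, $M(a)=M_J(a)G$, where $G$ has entries in $[-1,1]$ and its $J$-columns form the identity. Let $a_i$ and $P_i$ be the value and the derivative at $a$ of $\psi^i_{z_i}\circ\cdots\circ\psi^1_{z_1}$. Then $\partial_i\Phi=P_nP_i^{-1}V_{j_i}(a_i)$, and \eqref{eqn-transport} gives $P_i^{-1}M(a_i)=M(a)(\mathrm{Id}+O(|z|))$. Therefore
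\begin{align*}
D\Phi(z)&=P_nM_J(a)(\mathrm{Id}+O(|z|)),\\
D\Phi(z)^{-1}M(\Phi(z))&=G+O(|z|),
\end{align*}
which yield both estimates on a small cube.

For injectivity we exclude short periodic orbits, as in \cite{Yorke1969}. The chosen fields pull back to $Y_i=e_i+O(|z|)$. Suppose that $\Phi(z)=\Phi(\tilde z)$ in a sufficiently small cube. For $|\alpha|\leq2|\tilde z-z|$, the time-one flow of $\sum\alpha_iY_i$ maps $z$ to $z+\alpha+R(\alpha)$, with $R$ continuous and $|R(\alpha)|\leq|\alpha|/2$. Brouwer's theorem, applied to $\alpha\mapsto\tilde z-z-R(\alpha)$, gives an $\alpha$ for which the image is $\tilde z$. Thus $V:=\sum\alpha_iV_{j_i}$ has an orbit with $x(0)=x(1)=\Phi(z)$. As $|DV|\leq1/2$, we have $|\dot x(t)-\dot x(0)|\leq(e^{1/2}-1)|\dot x(0)|$ on $[0,1]$. Since $\int_0^1\dot x\,dt=0$, it follows that $\dot x(0)=0$. Hence $\alpha=0$ and $z=\tilde z$.

Finally, $\mathbf{B}(a,\delta)$ contains $\Phi(\{|z|<c\delta\})$, which gives (iii).
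\end{proof}

By (ii), a path of small length $\eta$ that starts at $\Phi(z)$ with $|z|_\infty\leq\delta_0/2$ stays in the chart and changes $z$ by at most $C\eta$.

\subsection{Zoom Levels}

Let $A$ be a large constant, and let $\ell$ be the largest $k\leq\kappa$ with $\eps^{1/(k-1)}\leq A\tau$. The levels are $k=\ell,\ldots,\kappa$, with time scales $s_\ell:=\tau$ and $s_k:=\eps^{1/(k-1)}$ for $k>\ell$. For small $\eps$, the zoom factors $\mu_k:=s_{k-1}/s_k$ are at most $1/A$.

The family $\mathcal{V}_\ell$ consists of the constant fields $\eps\tau e_i$. For $k>\ell$, the family $\mathcal{V}_k$ consists of the fields $\eps s_ke_i$ and of $s_k^{\langle Z\rangle}Z$ for all control brackets with $\langle Z\rangle<k$. We write $|\cdot|_k$, $d_k$, $\mathbf{B}_k$ and $\Lambda_k$ for the associated objects.

For $k>\ell$ we have $s_k^k=\eps s_k$. So the bracket of two members of $\mathcal{V}_k$, or of $s_kf_0$ and a member, is either a member or has Euclidean norm $O(\eps s_k)$. The same is evident for $k=\ell$. Hence $\mathcal{V}_k$ is admissible and $s_kf_0$ is tame, uniformly in $\eps$ and $\tau$. The definitions also give
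\begin{gather}
\eps s_k|v|_k\leq|v|\leq Cs_k|v|_k,\label{eqn-n1}\\
|v|_k\leq\mu_k|v|_{k-1},\quad|f_j|_k\leq1/s_k\quad(k>\ell,\ j\geq1).\label{eqn-n2}
\end{gather}
Put $\Theta_\ell:=(\eps\tau)^{-n}$ and $\Theta_k:=\Theta_{k-1}\mu_k^{n-r_{k-1}}$. Since $i>r_{k-1}$ exactly when $k\leq w_i$, the product telescopes to
\begin{equation}
\label{eqn-Theta}
\Theta_\kappa=\prod_{i=1}^n(\eps s_{\max\{w_i,\ell\}})^{-1}\asymp\Omega(\eps,\tau).
\end{equation}

\subsection{Approximation of a Region}

A \textit{local machine} of duration $L$, a multiple of $\tau$, has finite layers of states at the times $0,\tau,\ldots,L-\tau$, with outputs in $\R^n$. An input maps a state to a state of the next layer. From the last layer it produces an \textit{exit point}, regarded as the output at time $L$. A state \textit{follows $x$ with error $\eta$} if, for every input sequence, its outputs up to the exit stay within $\eta$ of the sampled trajectory from $x$.

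\begin{proposition}
\label{prop-local}
If $A$ is large enough, there are constants $\delta_k\in(0,1]$, $C_k>0$ and durations $L_k\in[cs_k,s_k]$, for $\ell\leq k\leq\kappa$, with the following property. Every $a$ with $\dist(a,X)\leq1/k$ has a local machine $\mathcal{M}_k(a)$ of duration $L_k$ such that

(i) each $x\in\mathbf{B}_k(a,\delta_k)$ is followed with error $C_k\eps s_k$ by a state of the first layer;

(ii) each layer has at most $C_k\Theta_k\Lambda_k(a)$ states.
\end{proposition}

\begin{proof}
For $k=\ell$, take $L_\ell=\tau$, $\delta_\ell=1$ and one state, with output $a$ and exit point $F(a,u)$. Now let $k>\ell$, and write $s=s_k$, $\mu=\mu_k$ and $L'=L_{k-1}\asymp\mu s$. The constants $C$ below may depend on level $k-1$, but not on $\delta_k$ or $A$.

\emph{Construction.} Take the chart of Lemma \ref{lem-chart} for $\mathcal{V}_k$ at $a$, with the fields $\eps se_i$ last. The other chosen fields are independent in $\mathcal{D}_{k-1}(a)$. Hence $z=(z',z'')$ with $\dim z'\leq r_{k-1}$, and
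\begin{equation}
\label{eqn-slice}
|\Phi(z',z'')-\Phi(z',0)|=\eps s|z''|.
\end{equation}
Define the slice $\Gamma:=\{\Phi(z',0):|z'|_\infty\leq\delta_0/2\}$ and the projection $\Pi(\Phi(z',z'')):=\Phi(z',0)$. Let $L_k$ be the largest multiple of $L'$ not exceeding $\delta_ks$, and put $t_j:=jL'$. Choose a maximal set $\mathcal{A}_j\subset\varphi_{t_j}(\Gamma)$ with mutual $d_{k-1}$-distances at least $\delta_{k-1}$. Its points are within $Cs$ of $a$, hence within $1/(k-1)$ of $X$.

During $[t_j,t_{j+1})$, the machine is the disjoint union of the $\mathcal{M}_{k-1}(b)$, $b\in\mathcal{A}_j$. Every point of $\varphi_{t_j}(\Gamma)$ is followed by a first-layer state of one of them. To follow $x$, start in a state that follows $x_0:=\Pi(x)$. When a submachine produces the exit point $y$ at time $t_{j+1}<L_k$, move to a state that follows
\begin{equation*}
x_{j+1}:=\varphi_{t_{j+1}}\circ\Pi\circ\varphi_{-t_{j+1}}(y).
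\end{equation*}
If this does not define a point of $\varphi_{t_{j+1}}(\Gamma)$, move to any state of the next layer. At time $L_k$, the point $y$ is the exit point of $\mathcal{M}_k(a)$.

\emph{Error.} Suppose that $x_j\in\varphi_{t_j}(\Gamma)$, and let $x(t)$ be the trajectory with $x(t_j)=x_j$. The curve $\varphi_{-t}(x(t))$ has velocity $D\varphi_{-t}\sum_{i\geq1}u_if_i$. Its $k$-norm is at most $C/s$ by \eqref{eqn-n2} and Lemma \ref{lem-chart}(i). Moreover, $|y-x(t_{j+1})|\leq C\eps L'$, so $d_k(y,x(t_{j+1}))\leq CL'/s$ by \eqref{eqn-n1}. Hence the chart coordinates of $\varphi_{-t_{j+1}}(y)$ and $\varphi_{-t_j}(x_j)$ differ by at most $CL'/s$.

The coordinate $z'$ starts with norm at most $C\delta_k$ and changes by at most $CL_k/s\leq C\delta_k$ in total. For small $\delta_k$, it follows inductively that $x_j\in\varphi_{t_j}(\Gamma)$ for all $j$. The coordinate $z''$ is reset to zero at each $t_j$, so \eqref{eqn-slice} gives $|x_{j+1}-x(t_{j+1})|\leq C\eps L'$ and $|x_0-x|\leq C\eps s$. These jumps sum to at most $C\eps s$, and Gronwall's inequality proves (i).

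\emph{Count.} The balls $\mathbf{B}_{k-1}(b,\delta_{k-1}/2)$, $b\in\mathcal{A}_j$, are disjoint. By \eqref{eqn-n2} they lie within $d_k$-distance $\mu$ of $\varphi_{t_j}(\Gamma)$. Their images under $\varphi_{-t_j}$ thus lie in the part $|z''|\leq C\mu$ of the chart. Comparing volumes by Lemma \ref{lem-chart}, we obtain
\begin{equation*}
\sum_{b\in\mathcal{A}_j}\Lambda_{k-1}(b)\leq C\mu^{n-r_{k-1}}\Lambda_k(a),
\end{equation*}
and (ii) follows from the induction hypothesis.

The argument needs $\mu$ to be below a constant, in particular to ensure $L_k\geq\delta_ks/2$. There are finitely many pairs $(\ell,k)$, so one $A$ serves for all of them.
\end{proof}

\section{Limits of Finite Approximation}
\label{sec-limits}

This section develops the tools for the lower bounds. None of them uses stability.

\subsection{Corner Points}

Consider any $\eps$-abstraction, and let $X_q:=\{x:(x,q)\in\mathcal{R}\}$. By Definition \ref{def-bisim}, we can select successors $q\cdot u\in\Delta(q,u)$, and $F(X_q,u)\subseteq X_{q\cdot u}$. Define the \textit{corner} $h(q)$ by $h_i(q):=\sup_{x\in X_q}x_i$, and put
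\begin{equation*}
e(q,u):=h(q\cdot u)-F(h(q),u).
\end{equation*}
The next lemma shows that rounding errors, when measured at the corners, cannot be made to cancel.

\begin{lemma}
\label{lem-corner}
We have $|h(q)-x|\leq C\eps$ on $X_q$. Every coordinate of $e(q,u)$ is at least $-C\eps\tau$. Along every run of duration at most $1$, $\sum_j|e(q_j,u_j)|\leq C\eps$. The same holds in any fixed smooth chart, for runs within a fixed compact part of it.
\end{lemma}

\begin{proof}
The set $X_q$ has diameter $O(\eps)$, which gives the first claim. The map $x\mapsto F(x,u)-x$ is $C\tau$-Lipschitz. So for $x\in X_q$,
\begin{equation*}
h_i(q\cdot u)\geq F_i(x,u)\geq F_i(h(q),u)+x_i-h_i(q)-C\eps\tau.
\end{equation*}
Taking the supremum over $x$ gives the second claim. Along a run, let $x^j\in X_{q_j}$ be a trajectory with the same inputs. Then
\begin{equation*}
h(q_{j+1})-x^{j+1}=h(q_j)-x^j+e(q_j,u_j)+O(\eps\tau),
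\end{equation*}
so $\sum_je(q_j,u_j)=O(\eps)$. Each coordinate of $e(q_j,u_j)$ differs from its absolute value by at most $2C\eps\tau$, and the third claim follows. Only the diameter and Lipschitz bounds were used, and both persist in a chart.
\end{proof}

\subsection{Steering Strategy}

For the rest of this section, consider an auxiliary system
\begin{equation}
\label{eqn-aux}
\dot y=g_0(t,y)+\sum_{j=1}^mu_jg_j(t,y),\quad y\in\R^n,\ u\in U,
\end{equation}
with smooth, compactly supported data. Its control brackets are formed from $Y_0:=\partial_t+g_0$ and $Y_j:=g_j$, and have no $\partial_t$-component. Assume that control brackets $Z_1,\ldots,Z_n$ of lengths $w_1\leq\cdots\leq w_n$ satisfy $Z_i(0,0)=e_i$. Here $\kappa:=w_n$, $r_k:=\#\{i:w_i\leq k\}$ and $\Omega$ refer to these lengths. Let $\pi_k$ be the orthogonal projection onto $\mathcal{E}_k:=\spn\{e_1,\ldots,e_{r_k}\}$.

\begin{lemma}
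\label{lem-steer}
There are an integer $B$, a word $u^*\in U^B$, a constant $c_0>0$ and a neighborhood $\mathcal{O}$ of $(0,0)$ with the following property. Let $1\leq k\leq\kappa$, $0<\sigma\leq c_0$ and $(t,y)\in\mathcal{O}$. Let $y^*$ be the point reached from $(t,y)$ by the \emph{reference block}, which holds each letter of $u^*$ for time $\sigma$. Let $b\in\mathcal{E}_k$ with $|b|\leq c_0\sigma^k$. Then every input on $[t,t+\sigma]$ can be extended by $B-1$ constant pieces of length $\sigma$ so that its endpoint $y'$ satisfies
\begin{equation}
\label{eqn-steer}
\pi_k(y'-y^*)=b,\qquad|y'-y^*|\leq C(|b|+\sigma^{k+1}).
\end{equation}
\end{lemma}

\begin{proof}
Work in the free associative algebra on $\xi_0,\ldots,\xi_m$, truncated above degree $\kappa$. Let $\dil_\sigma$ be the automorphism $\xi_j\mapsto\sigma\xi_j$. Let $\mathfrak{n}$ be the span of the formal control brackets. It is the ideal generated by $\xi_1,\ldots,\xi_m$ in the Lie algebra generated by all the $\xi_j$. For an input $u$, solve $\dot S=S(\xi_0+\sum u_j\xi_j)$ with $S(0)=1$, and let $S[u]$ be the final value. For duration $1$, it lies in the manifold $\mathcal{G}:=\exp(\mathfrak{n})e^{\xi_0}$.

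Suppose that an input $u$ of duration $B$ is compressed in time by the factor $\sigma$. Iterated integration of \eqref{eqn-aux}, that is, the Chen--Fliess expansion, gives its endpoint as
\begin{equation}
\label{eqn-CF}
y+\sum_{\nu}(\dil_\sigma S[u])_\nu\,(Y_\nu\mathrm{pr})(t,y)+O(\sigma^{k+1}).
\end{equation}
Here $\nu=\nu_1\cdots\nu_i$ ranges over the words of length $1\leq i\leq k$, $Y_\nu:=Y_{\nu_1}\cdots Y_{\nu_i}$, and $\mathrm{pr}(t,y):=y$.

\emph{A nonsingular input.} Among all piecewise constant inputs with values in $\frac12U$, choose $u$ maximizing the dimension of $\mathfrak{v}:=\spn\{\Ad_{S(t)}\xi_j:j\geq1,\ \text{all }t\}\subseteq\mathfrak{n}$. No prolongation of $u$ enlarges $\mathfrak{v}$. Differentiating with respect to the durations of added pieces shows that $\mathfrak{v}$ contains all $\Ad_{S[u]}\ad_{a_1}\cdots\ad_{a_i}\xi_j$, where each $a_l$ has the form $\xi_0+\sum v_j\xi_j$ with $v\in\frac12U$. Hence $\mathfrak{v}=\mathfrak{n}$.

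Rescale $u$ to $[0,1]$ and approximate it in $L^1$ by an input $v^*\in(\frac12U)^p$ with $p$ equal steps. The partial derivatives of $v\mapsto S[v]$, multiplied on the right by $S[v]^{-1}$, are the integrals of $\Ad_{S(t)}\xi_j$ over the steps. For large $p$, they span $\mathfrak{n}$ at $v^*$. So $v\mapsto S[v]$ has a continuous right inverse, with values in $U^p$, near $S[v^*]$ in $\mathcal{G}$.

\emph{Completion.} Let $l$ be a large integer and $B:=1+pl$. Let $u^*$ consist of the letter $0$ followed by the letters of $v^*$, each repeated $l$ times. Given an input $\hat u$ on $[0,1]$ and $\zeta\in\mathfrak{n}$, consider the equation
\begin{equation*}
S[v]=\dil_{1/(pl)}(S[\hat u]^{-1}e^{\xi_0})\;S[v^*]\;\dil_{1/(pl)}(e^{\zeta}).
\end{equation*}
The outer factors lie in $\exp(\mathfrak{n})$ and tend to $1$ as $l\to\infty$, uniformly in $\hat u$ and in bounded $\zeta$. For a fixed large $l$, there is thus a solution $v$ that is continuous in $\zeta$. The input $u$ formed by $\hat u$ and the $l$-fold repeated letters of $v$ then satisfies $S[u]=S[u^*]e^\zeta$.

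Take for $\hat u$ the given input, rescaled to $[0,1]$, and take $\zeta:=\sum_{i\leq r_k}\theta_i\sigma^{k-w_i}Z_i$, with $\theta\in\mathcal{E}_k$ and $|\theta|\leq1$. Then $\dil_\sigma S[u]-\dil_\sigma S[u^*]=\sigma^k\sum\theta_iZ_i+O(\sigma^{k+1})$, and \eqref{eqn-CF} gives
\begin{equation*}
y'-y^*=\sigma^k\Big(\sum_i\theta_iZ_i(t,y)+O(\sigma)\Big).
\end{equation*}
For small $\mathcal{O}$ we have $|\sum\theta_iZ_i(t,y)-\theta|\leq|\theta|/2$. The continuous map $\theta\mapsto\theta+\sigma^{-k}(b-\pi_k(y'-y^*))$ therefore preserves the ball of radius $2(|b|\sigma^{-k}+C\sigma)$ in $\mathcal{E}_k$. This radius is at most $1$ for small $c_0$. A Brouwer fixed point gives \eqref{eqn-steer}.
\end{proof}

\subsection{Counting of States}

A \textit{tracker} for \eqref{eqn-aux} with horizon $\bar t$ has disjoint layers $Q_i$ at the times $i\tau\leq\bar t$, successors $q\cdot u$ in the next layer, and points $h(q)\in\R^n$. The \textit{defect} of a transition from $Q_i$ is the distance from $h(q\cdot u)$ to the point reached from $(i\tau,h(q))$ under $u$ in time $\tau$. The tracker has \textit{budget} $\eps$ if
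\begin{itemize}
\item $|h|\leq2\bar t$ on $Q_0$, and every $y$ with $|y|\leq\bar t$ is within $\eps$ of a point of $h(Q_0)$;
\item the defects along every run from $Q_0$ sum to at most $\eps$.
\end{itemize}

\begin{proposition}
\label{prop-count}
For every small enough $\bar t>0$, there are $K,c>0$ such that the following holds for small $\eps$ and $\tau$. A tracker with budget $\eps$ has at least $c\,\Omega(\eps,\tau)/\tau$ states, outside its last layer, at which every transition has defect at most $K\eps\tau$.
\end{proposition}

\begin{proof}
Choose $L$ such that, for every input, the flow of \eqref{eqn-aux} over a time $t\leq1$ has derivative within $Lt$ of the identity. Take $\bar t\leq1$ so small that $L\bar t\leq1/6$ and that all runs from $Q_0$ stay in $\mathcal{O}$. We use only states reachable from $Q_0$. A run with total defect $E$ ends within $2E$ of the trajectory with the same inputs and starting point.

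\emph{Step 1: scales.} Put $K_{\kappa+1}:=2/\bar t$ and $K_k:=10BK_{k+1}$, and fix an integer $A\geq K_1/c_0$. In this proof, $\ell$ is the largest $k\leq\kappa$ with $\eps^{1/(k-1)}\leq\tau$. Let $t_\ell:=A\tau$. For $\ell\leq k<\kappa$, let $t_{k+1}$ be the least multiple of $Bt_k$ that is at least $A\eps^{1/k}$. Let $t_{\kappa+1}$ be the largest multiple of $Bt_\kappa$ not exceeding $\bar t$, so that $t_{\kappa+1}\geq\bar t/2$. For $\ell\leq k\leq\kappa$ and small $\eps$,
\begin{equation}
\label{eqn-scales}
\begin{gathered}
t_k\asymp\max\{\tau,\eps^{1/(k-1)}\},\qquad K_k\eps t_k\leq c_0t_k^k,\\
t_k^{k+1}\leq C\eps t_k\quad\text{if }k<\kappa.
\end{gathered}
\end{equation}
Call a state at time $t\leq\bar t-t_k$ \textit{$k$-quiet} if every run of duration $t_k$ from it has total defect at most $K_k\eps t_k$. The states of $Q_0$ are $(\kappa+1)$-quiet.

We prove the following claim by induction on $k=\ell,\ldots,\kappa+1$. There are constants $c_k,G_k>0$ and, for each multiple $\sigma<t_k$ of $\tau$, an input $u^{k,\sigma}$ of duration $\sigma$, with this property. Every $k$-quiet state $q$, at time $t$, has a set $\mathcal{S}_k(q)$ of $\ell$-quiet states with times in $[t,t+t_k)$ such that
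\begin{equation}
\label{eqn-claim}
\#\mathcal{S}_k(q)\geq c_k\frac{t_k}{\tau}\prod_{j=\ell}^{k-1}\Big(\frac{t_{j+1}}{t_j}\Big)^{r_j},
\end{equation}
and such that, for each $q'\in\mathcal{S}_k(q)$ at time $t+\sigma$, the point $h(q')$ is within $G_k\eps t_k$ of the point reached from $(t,h(q))$ under $u^{k,\sigma}$. For $k=\ell$, take $\mathcal{S}_\ell(q)=\{q\}$. Assume the claim for some $k\leq\kappa$, and let $q$ be $(k+1)$-quiet.

\emph{Step 2: pursuit of one reference.} Put
\begin{equation*}
J:=\frac{t_{k+1}}{Bt_k},\quad E:=K_{k+1}\eps t_{k+1},\quad\alpha:=K_k\eps t_k.
\end{equation*}
Fix $b\in\mathcal{E}_k$ with $|b|\leq\eps t_{k+1}$. Let $z_j$ be the point reached from $h(q)+b$ after $j$ reference blocks with $\sigma=t_k$. We construct a run of $J$ blocks through states $q_0=q,q_1,\ldots,q_J$, and write $v_j:=h(q_j)-z_j$.

If $q_j$ is not $k$-quiet, begin block $j$ with an input of duration $t_k$ whose total defect exceeds $\alpha$. Otherwise begin with zero. Complete the block by Lemma \ref{lem-steer}, applied at $h(q_j)$ with the displacement $-\pi_kv_j$, shortened to length $\alpha$ if it is longer. This is allowed by \eqref{eqn-scales}. If $E_j$ is the total defect of the block, then $\sum_jE_j\leq E$ and
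\begin{equation}
\label{eqn-pursuit}
|\pi_kv_{j+1}|\leq\max\{|\pi_kv_j|-\alpha,0\}+2E_j+LBt_k|v_j|.
\end{equation}

We check that
\begin{equation}
\label{eqn-confine}
|v_j|\leq C\eps t_{k+1},\qquad\sum_{j<J}LBt_k|v_j|\leq E.
\end{equation}
For $k=\kappa$, the projection is the identity. Then \eqref{eqn-pursuit} gives $|v_j|\leq e^{L\bar t}(|b|+2E)\leq6E$, and \eqref{eqn-confine} follows from $L\bar t\leq1/6$. For $k<\kappa$, \eqref{eqn-steer} and \eqref{eqn-scales} give
\begin{equation*}
|v_{j+1}|\leq(1+LBt_k)|v_j|+2E_j+C\eps t_k.
\end{equation*}
This proves the first bound. The sum is then at most $C\eps t_{k+1}^2$, which is below $E$ because $t_{k+1}\leq t_\kappa$ is small.

Summing \eqref{eqn-pursuit} shows that $|\pi_kv_j|>\alpha$ for at most $4E/\alpha$ indices $j<J$. By construction, $q_j$ fails to be $k$-quiet for at most $E/\alpha$ indices. As $5E/\alpha=J/2$, at least $J/2$ indices are \textit{good} for $b$, in the sense that $q_j$ is $k$-quiet and $|\pi_kv_j|\leq\alpha$.

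\emph{Step 3: many references.} Let $b$ range over a maximal $G\eps t_k$-separated subset of the ball of radius $\eps t_{k+1}$ in $\mathcal{E}_k$, where $G>4K_k+8G_k$. This subset has at least $c(t_{k+1}/t_k)^{r_k}$ points. Define $\mathcal{S}_{k+1}(q)$ as the union of the sets $\mathcal{S}_k(q_j)$ over all $b$ and all $j$ good for $b$.

These sets are disjoint. For different $j$, they lie in different layers. If $j$ is good for both $b$ and $b'\neq b$, then $|\pi_k(z_j-z'_j)|\geq|b-b'|/2$, so
\begin{equation*}
|h(q_j)-h(q'_j)|\geq(G/2-2K_k)\eps t_k>4G_k\eps t_k.
\end{equation*}
The common input $u^{k,\sigma}$ at most halves this distance, so no state belongs to both sets. This proves \eqref{eqn-claim} for $k+1$.

For $\sigma=jBt_k+\sigma'$ with $\sigma'<t_k$, let $u^{k+1,\sigma}$ consist of $j$ reference blocks followed by $u^{k,\sigma'}$. For other $\sigma$, take zero. By \eqref{eqn-confine}, $h(q_j)$ is within $|v_j|+2|b|\leq C\eps t_{k+1}$ of the point reached from $h(q)$ by $j$ reference blocks. This gives $G_{k+1}$ and completes the induction.

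\emph{Step 4: initial states.} Choose $c\eps^{-n}$ states of $Q_0$ whose points are more than $4G_{\kappa+1}\eps$ apart. As in Step 3, their sets $\mathcal{S}_{\kappa+1}$ are disjoint. The number of $\ell$-quiet states is thus at least
\begin{equation*}
\frac{c}{\eps^n\tau}\prod_{j=\ell}^{\kappa}\Big(\frac{t_{j+1}}{t_j}\Big)^{r_j}
=\frac{c}{\tau}\prod_{i=1}^n\frac{t_{\kappa+1}}{\eps\,t_{\max\{w_i,\ell\}}}\asymp\frac{\Omega}{\tau}.
\end{equation*}
Every transition from such a state has defect at most $K_1A\eps\tau$.
\end{proof}

\section{Optimal Symbolic Abstraction}
\label{sec-main}

We return to $\Sigma$, and first show how local machines are joined into an abstraction. Write $s=s_\kappa$ and $L=L_\kappa$.

\begin{lemma}
\label{lem-glue}
Consider finitely many local machines of duration $L$. Suppose that each $x\in X$ is followed with error $C\eps s$ by a state $\iota(x)$ at a time at most $L/2$ in one of them. Then there is a $C'\eps$-abstraction whose states are among the states of these machines. If all $\iota(x)$ are at time $0$, it is periodic, with layers given by the times.
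\end{lemma}

\begin{proof}
Replace each exit point $y$ by a transition to $\iota(\bar y)$, where $\bar y$ is a point of $X$ nearest to $y$. Take $\iota(X)$ as the initial states and delete the unreachable states.

A run from $\iota(x)$ defines restart points $x_0=x,x_1,\ldots$ in $X$, at times at least $L/2\geq cs$ apart. Since $X$ is invariant, $x_{j+1}$ is within $2C\eps s$ of the trajectory from $x_j$. By \eqref{eqn-stab}, every output is therefore within
\begin{equation*}
C\eps s+2C\beta\eps s\sum_{j\geq0}e^{-\lambda csj}\leq C'\eps
\end{equation*}
of the trajectory from $x$. Both systems are deterministic and all inputs are enabled. Hence the pairs reached from the pairs $(x,\iota(x))$ under equal inputs form a $C'\eps$-approximate bisimulation.
\end{proof}

\begin{theorem}
\label{thm-1}
Let the system \eqref{eqn-sys} satisfy Assumption \ref{asp-1}. There are $c,C,\eps_0>0$ such that, for all $\eps,\tau\in(0,\eps_0]$,
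\begin{equation*}
c\,\Omega(\eps,\tau)\leq W(\eps,\tau)\leq C\,\Omega(\eps,\tau).
\end{equation*}
\end{theorem}

\begin{proof}
Let $\mathcal{A}\subset X$ be a maximal set with mutual $d_\kappa$-distances at least $\delta_\kappa$. The balls $\mathbf{B}_\kappa(a,\delta_\kappa/2)$ are disjoint and lie in $X^+$ by \eqref{eqn-n1}. Hence $\sum_{a\in\mathcal{A}}\Lambda_\kappa(a)\leq C$. Apply Lemma \ref{lem-glue} to the machines $\mathcal{M}_\kappa(a)$, $a\in\mathcal{A}$. By Proposition \ref{prop-local} and \eqref{eqn-Theta}, we obtain a periodic $C'\eps$-abstraction of width at most $C\Omega$. Replacing $\eps$ by $\eps/C'$ gives the upper bound.

For the lower bound, take a $P$-periodic $\eps$-abstraction and a regular interior point of $X$. At this point, control brackets of lengths $w_1,\ldots,w_n$ form a basis. Choose affine coordinates that make the point the origin and this basis the standard one. Unroll the abstraction into the layers $\{i\}\times Q_{i\bmod P}$, $i\tau\leq\bar t$, with the corners as points. In the first layer, keep only the states related to points of the ball $|x|\leq\bar t$, which lies in $X$ for small $\bar t$. By Lemma \ref{lem-corner}, this is a tracker for $\Sigma$ with budget $C\eps$. It has at most $1+\bar t/\tau$ layers and, by Proposition \ref{prop-count}, at least $c\,\Omega/\tau$ states.
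\end{proof}

When all states are counted, the clock has a cost. The next theorem shows that a transversal drift supplies most of the clock, and quantifies the remainder. If $\kappa=1$, the construction above has period one and $N\asymp(\eps\tau)^{-n}$.

\begin{theorem}
\label{thm-2}
Let the system \eqref{eqn-sys} satisfy Assumption \ref{asp-1} with $\kappa\geq2$. For all small $\eps$ and $\tau$,
\begin{equation}
\label{eqn-Nup}
N(\eps,\tau)\leq C\,\Omega(\eps,\tau)\Big(1+I(\eps)\frac{\eps^{\kappa/(\kappa-1)}}{\tau}\Big).
\end{equation}
If in addition $\varrho(x^*)>0$ at a regular interior point $x^*$ of $X$, then
\begin{equation}
\label{eqn-Nlow}
N(\eps,\tau)\geq c\,\Omega(\eps,\tau)\Big(1+\frac{\eps^{\kappa/(\kappa-1)}}{\tau}\Big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\ell$ be as in Section \ref{sec-nested}. If $\ell=\kappa$, the abstraction of Theorem \ref{thm-1} has period one. So let $\ell<\kappa$, and thus $s=\eps^{1/(\kappa-1)}$. We may assume $\tau\leq L/8$ by the choice of $A$. The idea is to use fewer machines and to enter them midway.

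The family $\mathcal{V}':=\mathcal{V}_\kappa\cup\{sf_0\}$ is admissible, and we mark its objects by a prime. The matrix determinant lemma gives
\begin{equation*}
\omega:=\Lambda'/\Lambda_\kappa=(1+|sf_0|_\kappa^2)^{1/2}\geq\max\{1,\varrho/\eps\},
\end{equation*}
where the inequality holds because only the fields $\eps se_i$ of $\mathcal{V}_\kappa$ leave $\mathcal{D}_{\kappa-1}$. Combinations of $\mathcal{V}'$ with bounded time-varying coefficients are tame for both families. By Lemma \ref{lem-chart}(i), $\omega\asymp\omega(a)$ on $\mathbf{B}'(a,1)$.

Let $\eta$ be a small constant, and let $\mathcal{A}\subset X$ be maximal with mutual $d'$-distances at least $\eta$. For $a\in\mathcal{A}$, let $\mathcal{T}_a$ be the grid of spacing $\eta s/\omega(a)$ in $[-L/4,-L/4+\tau)$ that starts at $-L/4$. We use the machines $\mathcal{M}_\kappa(\varphi_\sigma(a))$ for $a\in\mathcal{A}$ and $\sigma\in\mathcal{T}_a$.

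Each $x\in X$ is joined to some $a\in\mathcal{A}$ by a path $\gamma$ on $[0,1]$, with $\gamma(0)=a$ and velocity $\alpha sf_0+v$, where $|\alpha|\leq\eta$ and $|v|_\kappa\leq\eta$. Put $t(r):=s\int_0^r\alpha$. The path $\varphi_{-t(r)}(\gamma(r))$ has $d_\kappa$-length at most $C\eta$. Hence $x=\varphi_t(x')$ with $|t|\leq\eta s\leq L/8$ and $d_\kappa(a,x')\leq C\eta$.

Choose the integer $i$ with $t-i\tau\in[-L/4,-L/4+\tau)$. Then $0\leq i\tau\leq L/2$. For times in $[-L,L]$, the drift orbit of $a$ has $d_\kappa$-speed at most $C\omega(a)/s$. So $\varphi_{-i\tau}(x)=\varphi_{t-i\tau}(x')$ is within $d_\kappa$-distance $C\eta<\delta_\kappa$ of $\varphi_\sigma(a)$ for some $\sigma\in\mathcal{T}_a$. Start that machine in a state that follows $\varphi_{-i\tau}(x)$, and apply the zero input $i$ times. The resulting state $\iota(x)$ follows $x$, so Lemma \ref{lem-glue} applies.

The number of states is at most
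\begin{align*}
&C\Omega\sum_{a\in\mathcal{A}}\Big(1+\frac{\tau\omega(a)}{s}\Big)\frac{s}{\tau}\Lambda_\kappa(a)\\
&\quad=C\Omega\sum_{a\in\mathcal{A}}\Big(1+\frac{s}{\tau\omega(a)}\Big)\Lambda'(a)\\
&\quad\leq C\Omega\int_{X^+}\Big(1+\frac{s}{\tau\omega(x)}\Big)dx,
\end{align*}
where the last step uses Lemma \ref{lem-chart}(iii) for the disjoint balls $\mathbf{B}'(a,\eta/2)\subset X^+$. Since $1/\omega\leq2\eps/(\eps+\varrho)$, this gives \eqref{eqn-Nup} after rescaling $\eps$.

\emph{Lower bound.} If $\tau>\eps$, then \eqref{eqn-Nlow} follows from $N\geq W$. Let $\tau\leq\eps$. Choose coordinates $(\theta,y)\in\R\times\R^{n-1}$ centered at $x^*$ in which $f_0=\partial_\theta$. Write $f_j=a_j\partial_\theta+g_j$, where $g_j$ has no $\partial_\theta$-component. Fix $\chi\in(0,1]$ with $\chi\sum_j|a_j|\leq1/4$ near $x^*$, and consider near the origin the auxiliary system
\begin{equation}
\label{eqn-quot}
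\frac{dy}{d\theta}=\frac{\chi}{2}\sum_{j=1}^mv_jg_j(\theta,y),\quad v\in U.
\end{equation}
The families $(f_0,f_j)$ and $(\partial_\theta,g_j)$ generate the same module over the smooth functions. So their brackets of length at most $k$ span the same space at $x^*$, namely $\R f_0+\mathcal{D}_k$. As $f_0(x^*)\notin\mathcal{D}_{\kappa-1}(x^*)$, the system \eqref{eqn-quot} has a basis of control brackets of lengths $w_1,\ldots,w_{n-1}$ at the origin. A linear change of $y$ makes it the standard basis.

Take any $\eps$-abstraction, with corners $(\theta(q),y(q))$ in these coordinates. By Lemma \ref{lem-corner}, a step with input in $\chi U$ increases $\theta(q)$ by at least $\tau/2$ and at most $5\tau/4+|e|$, where $e$ is its error $e(q,u)$.

We build a tracker for \eqref{eqn-quot} with period $2\tau$. Its states are pairs $(i,q)$ with $\theta(q)\geq2i\tau$, and their points are $y(q)$. The first layer consists of the pairs $(0,q)$ with $q$ related to some $(0,y)$, $|y|\leq\bar t$, and only states reachable from it are kept. Call $(i,q)$ \textit{proper} if $\theta(q)<2(i+1)\tau$. At a proper state, the input $v$ acts by applying $\chi v$ once and then $0$ until $\theta\geq2(i+1)\tau$. This takes at most four steps. An improper state moves to $(i+1,q)$ under every input.

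A run of the tracker comes from a run of the abstraction of duration at most $2\bar t$, so Lemma \ref{lem-corner} applies for small $\bar t$. The drift does not change $y$. Comparing first-order expansions, the defect of a proper transition is therefore at most $C\tau^2$ plus the sum of the $|e|$ of its steps. These defects total at most $C(\tau+\eps)\leq C\eps$.

An improper transition has defect at most $C\tau$. At most $C\eps/\tau$ of them occur at the start, since there $\theta(q)\leq C\eps$. If $p\geq1$ of them follow a step with error $e$, then $2p\tau\leq5\tau/4+|e|$, so $p\leq2|e|/\tau$. Their defects thus total at most $C\eps$ as well, and the tracker has budget $C\eps$.

Some $g_j$ is nonzero at $x^*$, so every improper state has a transition with defect at least $c\tau$. For small $\eps$, the states counted in Proposition \ref{prop-count} are therefore proper. A proper pair $(i,q)$ is determined by $q$. Hence
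\begin{equation*}
N\geq\frac{c}{\tau}\prod_{i=1}^{n-1}\frac{1}{\eps\max\{\tau,\eps^{1/(w_i-1)}\}}
=c\,\Omega\,\frac{\eps^{\kappa/(\kappa-1)}}{\tau}.
\end{equation*}
Together with $N\geq W\geq c\,\Omega$, this proves \eqref{eqn-Nlow}.
\end{proof}

The two theorems identify when the uniform grid can be improved by more than a constant factor.

\begin{corollary}
\label{cor-1}
Let Assumption \ref{asp-1} hold with $\kappa\geq2$, and let $\varrho>0$ almost everywhere in $X^+$. Along any sequence $(\eps,\tau)\to(0,0)$, we have $N=o((\eps\tau)^{-n})$ if and only if $\tau=o(\eps^{1/(\kappa-1)})$.
\end{corollary}

\begin{proof}
Put $\mu:=\min\{1,\tau\eps^{-1/(\kappa-1)}\}$. By \eqref{eqn-Omega}, $\mu^n\leq(\eps\tau)^n\Omega\leq\mu$. Theorem \ref{thm-1} and \eqref{eqn-Nup} then give
\begin{equation*}
c\mu^n\leq(\eps\tau)^nN\leq C(\mu+\eps I(\eps)),
\end{equation*}
and $\eps I(\eps)\to0$ by dominated convergence.
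\end{proof}

\section{Illustrative Examples}
\label{sec-example}

Consider first $\dot x=\mathsf{A}x+\mathsf{B}u$, with $\mathsf{A}$ Hurwitz and $(\mathsf{A},\mathsf{B})$ controllable, on a compact invariant set with interior. Here $\mathcal{D}_k$ is the range of $[\mathsf{B},\ldots,\mathsf{A}^{k-1}\mathsf{B}]$, and $\kappa$ is the controllability index. Let $\kappa\geq2$. Since $\mathsf{A}$ is invertible, $\varrho$ is comparable to the distance to a subspace of codimension $n-r_{\kappa-1}$. If this codimension is at least two, then $I(\eps)=O(1)$ and Theorem \ref{thm-2} is sharp for all small $\eps$ and $\tau$. Otherwise $I(\eps)=O(\log(1/\eps))$.

For a single input, $w_i=i$. With $\tau=\eps$, the second term in \eqref{eqn-Nup} tends to zero, so
\begin{equation*}
N(\eps,\eps)\asymp\eps^{-(n+1+H_{n-1})},\qquad H_k:=\sum_{j=1}^k\frac1j.
\end{equation*}
The optimal exponent is $n+\ln n+O(1)$, against $2n$ for the uniform grid. For $n=10$, it is about $13.83$ instead of $20$.

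As a nonlinear example, add damping to the chained form that models a vehicle with trailers. For $n\geq5$, let
\begin{gather*}
\dot x_1=-x_1+u_1,\qquad\dot x_2=-x_2+u_2,\\
\dot x_i=-x_i+u_1x_{i-1},\quad3\leq i\leq n.
\end{gather*}
The set $X=[-1,1]^n$ is invariant. Write $f_1=e_1+\mathsf{N}x$, with $\mathsf{N}$ nilpotent. The difference of two trajectories evolves by the matrix $e^{-t}\exp(\mathsf{N}\int_0^tu_1)$, so \eqref{eqn-stab} holds.

We have $[f_0,f_1]=e_1$, $[f_0,e_i]=e_i$ and $[f_1,e_i]=-\mathsf{N}e_i$. Hence $\mathcal{D}_k(x)=\spn\{e_1,\ldots,e_{k+1},\mathsf{N}x\}$ for $2\leq k<n$. The ranks drop at the origin, and the weights are $1,1,2,2,3,\ldots,n-2$. On $X^+$, $\varrho(x)\geq c|x_{n-1}^2-x_{n-2}x_n|$. Integrating first in $x_n$ and then in $x_{n-2}$ gives $I(\eps)=O(\log^2(1/\eps))$. Theorems \ref{thm-1} and \ref{thm-2} therefore yield
\begin{equation*}
N(\eps,\eps)\asymp\eps^{-(n+3+H_{n-3})}.
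\end{equation*}

\section{Conclusion}
\label{sec-conclusion}

For control-affine systems satisfying Assumption \ref{asp-1}, we showed that the generic bracket weights determine the order of the least width of an approximately bisimilar abstraction, uniformly in small precisions and sampling periods. A nested dynamic quantizer attains this order. For a transversal drift, the least total size was determined up to the factor $I(\eps)$; we have not determined how much of this factor is necessary when it is unbounded. The constants depend on the system and were not optimized. The lower bounds concern bisimulations with equal inputs, and do not cover relations in which an interface may change the input.

\begin{thebibliography}{18}

\bibitem{Tabuada2009}
P.~Tabuada, \emph{Verification and Control of Hybrid Systems: A Symbolic Approach}. Springer, 2009.

\bibitem{Girard2007}
A.~Girard and G.~J. Pappas, ``Approximation metrics for discrete and continuous systems,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~5, pp. 782--798, 2007.

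\bibitem{Pola2008}
G.~Pola, A.~Girard, and P.~Tabuada, ``Approximately bisimilar symbolic models for nonlinear control systems,'' \emph{Automatica}, vol.~44, no.~10, pp. 2508--2516, 2008.

\bibitem{Girard2010}
A.~Girard, G.~Pola, and P.~Tabuada, ``Approximately bisimilar symbolic models for incrementally stable switched systems,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~1, pp. 116--126, 2010.

\bibitem{Girard2016}
A.~Girard, G.~G{\"o}ssler, and S.~Mouelhi, ``Safety controller synthesis for incrementally stable switched systems using multiscale symbolic models,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~6, pp. 1537--1549, 2016.

\bibitem{Saoud2018}
A.~Saoud and A.~Girard, ``Optimal multirate sampling in symbolic models for incrementally stable switched systems,'' \emph{Automatica}, vol.~98, 2018.

\bibitem{Zamani2015}
M.~Zamani, A.~Abate, and A.~Girard, ``Symbolic models for stochastic switched systems: A discretization and a discretization-free approach,'' \emph{Automatica}, vol.~55, pp. 183--196, 2015.

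\bibitem{Weber2017}
A.~Weber, M.~Rungger, and G.~Reissig, ``Optimized state space grids for abstractions,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~11, pp. 5816--5821, 2017.

\bibitem{Ren2020}
W.~Ren and D.~V. Dimarogonas, ``Dynamic quantization based symbolic abstractions for nonlinear control systems,'' arXiv:2011.12816, 2020.

\bibitem{Liberzon2003}
D.~Liberzon, ``Hybrid feedback stabilization of systems with quantized signals,'' \emph{Automatica}, vol.~39, no.~9, pp. 1543--1554, 2003.

\bibitem{Delimpaltadakis2025}
G.~Delimpaltadakis and G.~Gleizer, ``An information theory of finite abstractions and their fundamental scalability limits,'' arXiv:2512.03977, 2025.

\bibitem{Ajtai2022}
M.~Ajtai, V.~Braverman, T.~S. Jayram, S.~Silwal, A.~Sun, D.~P. Woodruff, and S.~Zhou, ``The white-box adversarial data stream model,'' arXiv:2204.09136, 2022.

\bibitem{Wang2024}
Y.~Wang, ``Tight streaming lower bounds for deterministic approximate counting,'' arXiv:2406.12149, 2024.

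\bibitem{Nagel1985}
A.~Nagel, E.~M. Stein, and S.~Wainger, ``Balls and metrics defined by vector fields I: Basic properties,'' \emph{Acta Math.}, vol.~155, pp. 103--147, 1985.

\bibitem{Street2011}
B.~Street, ``Multi-parameter Carnot--Carath\'eodory balls and the theorem of Frobenius,'' \emph{Rev. Mat. Iberoam.}, vol.~27, no.~2, pp. 645--732, 2011.

\bibitem{Sussmann1987}
H.~J. Sussmann, ``A general theorem on local controllability,'' \emph{SIAM J. Control Optim.}, vol.~25, no.~1, pp. 158--194, 1987.

\bibitem{Sussmann1972}
H.~J. Sussmann and V.~Jurdjevic, ``Controllability of nonlinear systems,'' \emph{J. Differential Equations}, vol.~12, pp. 95--116, 1972.

\bibitem{Yorke1969}
J.~A. Yorke, ``Periods of periodic solutions and the Lipschitz constant,'' \emph{Proc. Amer. Math. Soc.}, vol.~22, pp. 509--512, 1969.

\end{thebibliography}
\end{document}
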